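# Arbitrarily slow convergence of the nonconvex Primal-Dual Hybrid Gradient algorithm on semi-algebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurdyka–Łojasiewicz (KL) theory gives polynomial convergence rates for descent methods on semi-algebraic problems, and such rates have also been stated for the nonconvex Primal-Dual Hybrid Gradient (PDHG) algorithm. We show that no general rate holds for PDHG, even if it converges from every starting point and the KL exponent is $1/2$. For any step sizes, any extrapolation parameter in $[0,1]$ and any prescribed rate, we construct a semi-algebraic problem in the plane on which all PDHG sequences converge and no nonstationary one achieves that rate. A second problem, in dimension five, has a $C^2$ strongly convex semi-algebraic objective and a nonconvex splitting. There PDHG converges globally, its error has exact order $1/\log k$ on an open set of starting points, and no finite-memory merit function definable in an o-minimal structure decreases strictly. The problems depend on the parameters of the algorithm.

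**Key words:** Primal-Dual Hybrid Gradient algorithms, Kurdyka–Łojasiewicz functions, nonconvex optimization, lower bounds, small divisors

## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+g(Kx),\tag{1}$$

where $K$ is a matrix and $f,g$ are proper and lower semicontinuous. In the form given by Möllenhoff et al. [1], which does not require convexity, the PDHG algorithm [2, 3] reads

$$\begin{cases}y^{k+1}\in\arg\min_y\big\{\frac s2\|y-K\bar x^k\|^2-\langle y,q^k\rangle+g(y)\big\},\\ q^{k+1}=q^k+s(K\bar x^k-y^{k+1}),\\ x^{k+1}\in\arg\min_x\big\{\frac1{2t}\|x-x^k\|^2+\langle Kx,q^{k+1}\rangle+f(x)\big\}.\end{cases}\tag{2}$$

Here $s,t>0$ are the step sizes, $\bar x^k=x^k+\theta(x^k-x^{k-1})$ with $\theta\in[0,1]$, and $x^{-1}=x^0$.

Sun, Barrio, Cheng and Jiang [4] study (2) with $\theta=0$, semi-algebraic $f,g$ and $st\|K\|^2<1/2$. They state that bounded sequences have finite length and converge (Theorem 3.7 there). They also state that the convergence is finite, linear or polynomial according to a KL exponent (Theorem 3.9 there). Both statements rest on a semi-algebraic merit function, whose descent proof contains a sign error: the right-hand side of [4, (19)] should be $-s\|Kx^k-y^{k+1}\|^2$. Indeed, for $\theta=0$ bounded sequences may fail to converge even on convex problems [5, 6].

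Those counterexamples leave open a natural repair. If PDHG does converge on a semi-algebraic problem, even from every starting point, must its rate be polynomial?

Polynomial rates do hold for descent methods [7, 8] and for semi-algebraic averaged operators [9]. Nonconvex splitting methods also have positive convergence results under other step size rules [10, 11]. Known examples of arbitrarily slow convergence use infinite dimension [12], and the pathologies in [13] use functions that are not semi-algebraic. The recent infinite-length examples in [14] concern nonconvergent sequences of a different scheme.

We answer the question negatively. For every $s,t>0$ and $\theta\in[0,1]$ we construct semi-algebraic problems with $st\|K\|^2<1/2$ on which every PDHG sequence converges to the unique critical point, and for which the following hold.

1. **No rate is valid** (Theorem 3.4). Given positive numbers $\alpha_k\to0$, there is a problem in $\mathbb R^2$ with KL exponent $1/2$ on which every nonstationary sequence satisfies $\limsup_k\|x^k-x^*\|/\alpha_k=\infty$.
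2. **The rate can be logarithmic for a smooth, strongly convex objective** (Theorem 3.8). On a problem in $\mathbb R^5$ with $f\in C^2$ and $g$ quadratic, $\|x^k-x^*\|\asymp1/\log k$ for an open set of starting points. If $s,t,\theta$ are rational, a version with algebraic coefficients has error at least $c(\log k)^{-\kappa}$ for some $\kappa$.
3. **No other tame merit function can repair the proof** (Theorem 4.1). On the second problem, no function of finitely many consecutive iterates that is definable in an o-minimal structure decreases strictly along all nonstationary sequences.

The use of rotation angles very close to rational multiples of $\pi$ is borrowed from smooth dynamics [15]. The third result is related to the asymptotically stable systems without analytic or polynomial Lyapunov functions in [16, 17]. We do not know of earlier examples with properties 1–3 for a constant-step splitting method.

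Section 2 collects the required facts. Section 3 constructs the problems and analyzes their rates, Section 4 treats merit functions, and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean, and $\operatorname{prox}_h(\xi)=\arg\min_u\{h(u)+\frac12\|u-\xi\|^2\}$. We write $a_k\asymp b_k$ if $a_k/b_k$ eventually stays between two positive constants.

### 2.1. Semi-algebraic and definable functions

A set is *semi-algebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semi-algebraic if its graph is. By the Tarski–Seidenberg theorem, compositions, derivatives and convex conjugates of semi-algebraic functions are semi-algebraic.

An *o-minimal structure* on the real field is a family of subsets of the spaces $\mathbb R^d$, called *definable*. It contains the semi-algebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. We use uniform finiteness [18]: in a definable family of sets, the number of connected components is bounded.

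A point $x^*$ is *critical* if $0\in\partial\Phi(x^*)$, where $\partial$ is the limiting subdifferential. The function $\Phi$ has *KL exponent $1/2$* at $x^*$ if

$$\operatorname{dist}(0,\partial\Phi(x))\ge c\,(\Phi(x)-\Phi(x^*))^{1/2}$$

for $x$ near $x^*$ with $\Phi(x)$ slightly above $\Phi(x^*)$. For descent methods this exponent gives linear convergence [7].

### 2.2. Rotations

Kronecker's theorem says that $\{(e^{in\omega_1},e^{in\omega_2}):n\ge1\}$ is dense in the torus if $\pi,\omega_1,\omega_2$ are linearly independent over $\mathbb Q$. We also use the ergodicity of irrational rotations of the circle.

**Definition 2.1.** An angle $\omega$ has *type* $\kappa\ge1$ if $|\sin n\omega|\ge cn^{-\kappa}$ for some $c>0$ and all $n\ge1$.

Throughout, $\omega_0:=\arccos(4/5)=0.643\ldots$

**Lemma 2.2.**

1. The angle $\pi/\sqrt{26}=0.616\ldots$ has type $1$, and $\omega_0$ has some finite type.
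2. If $\omega$ has type $1$, there is a constant $C$ with the following property. For all $\zeta\in\mathbb C$ and $\delta\in(0,1)$, some integer $0\le n\le C/\delta$ satisfies $|\operatorname{Re}(e^{in\omega}\zeta)|\le\delta|\zeta|$.

*Proof.* (1) Quadratic irrationals are badly approximable, which gives the first assertion. Baker's theorem [19, Theorem 3.1] implies that an algebraic number $\lambda$ of modulus one that is not a root of unity satisfies $|\lambda^n-1|\ge cn^{-\kappa}$ for some $c,\kappa>0$. This applies to $e^{2i\omega_0}=(7+24i)/25$, which is not an algebraic integer.

(2) For an integer $Q\ge1$, Dirichlet's theorem gives coprime $p,q$ with $1\le q\le Q$ and $|q\omega/\pi-p|\le1/Q$. Type $1$ forces $q\ge cQ$. The points $n\omega$, $0\le n<q$, lie within $\pi/Q$ of the points $\pi np/q$, which run through all multiples of $\pi/q$ modulo $\pi$. Hence they are $O(1/Q)$-dense modulo $\pi$. Take $Q$ of order $1/\delta$. □

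## 3. Convergence analysis

It is enough to treat $s=t=1$. Indeed, given data $(f,g,K)$ for unit steps, use

$$f/t,\qquad g(\sqrt{st}\,\cdot)/t,\qquad K/\sqrt{st}$$

for the steps $s,t$. The objective becomes $\Phi/t$, and $(x^k,\sqrt{st}\,y^k,\sqrt{t/s}\,q^k)$ follows the unit-step iteration. From now on $s=t=1$ and $\theta\in[0,1]$ is fixed.

### 3.1. A rotation followed by a proximal step

Given angles $\omega_1,\dots,\omega_d\in(0,\omega_0]$, put

$$b_j=\cos\omega_j,\qquad\gamma_j=\frac{b_j-\theta(1-b_j)}{1+\theta(1-b_j)},\qquad\rho_j=\frac{1-b_j^2}{b_j(1+\theta(1-b_j))}.$$

Then $1/2\le\gamma_j<1$ and $0<\rho_j\le9/20$. Write $u_j=\sqrt{\gamma_j}\,x_j$. For a function $h$ on $\mathbb R^d$, define

$$f(x)=h(u)-\sum_j\frac{1-\gamma_j}2x_j^2,\qquad g(y)=\sum_j\frac{b_j}{2(1-b_j)}y_j^2,\qquad K=\operatorname{diag}(\sqrt{\rho_j}).\tag{3}$$

In particular, $\|K\|^2<1/2$. Let $R=\operatorname{diag}(e^{i\omega_j})$.

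**Lemma 3.1.** For the data (3) we have $\Phi(x)=\|u\|^2+h(u)$. Set

$$z^k=u^k+iv^k\in\mathbb C^d,\qquad v_j^k=\frac{b_j(\sqrt{\rho_j}\,q_j^k-\theta\rho_jx_j^{k-1})}{\sqrt{\gamma_j}\sin\omega_j}.$$

Then (2) becomes

$$u^{k+1}\in\operatorname{prox}_h(\operatorname{Re}Rz^k),\qquad v^{k+1}=\operatorname{Im}Rz^k.\tag{4}$$

The map $(x^0,q^0)\mapsto z^0$ is a real linear isomorphism, and $z^k\to0$ implies $(x^k,y^k,q^k)\to0$.

*Proof.* We drop the index $j$. The definitions give

$$\frac{\rho b}{1-b}=1+\gamma,\qquad1-(1+\theta)b\rho=b\gamma,\qquad\rho((1+\theta)b-\theta)=\frac{\gamma\sin^2\omega}b.$$

The first identity yields the formula for $\Phi$.

The first two steps of (2) give $q^{k+1}=b(q^k+\sqrt\rho\,\bar x^k)$ and $y^{k+1}=(1-b)q^{k+1}/b$. With $a^k=\sqrt\rho\,q^k-\theta\rho x^{k-1}$, we get $\sqrt\rho\,q^{k+1}=b(a^k+(1+\theta)\rho x^k)$. Therefore

$$a^{k+1}=ba^k+\frac{\gamma\sin^2\omega}b\,x^k,\qquad x^k-\sqrt\rho\,q^{k+1}=b(\gamma x^k-a^k).$$

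Equivalently,

$$v^{k+1}=u^k\sin\omega+v^k\cos\omega,\qquad\xi^k:=\frac{x^k-\sqrt\rho\,q^{k+1}}{\sqrt\gamma}=u^k\cos\omega-v^k\sin\omega.$$

Up to a constant, the objective of the last step of (2) is $h(u)+\frac12\|u\|^2-\langle u,\xi^k\rangle$. This proves (4). The remaining assertions follow from the formulas for $u^k$, $v^k$ and $y^{k+1}$. □

### 3.2. Arbitrarily slow convergence

Take $d=2$ and let $h$ be the indicator function of

$$S=\{u\in\mathbb R^2:\ |u_2|\ge u_1^2,\ |u_1|\ge u_2^2\}.$$

This compact set consists of four petals. It is star-shaped about the origin and meets the coordinate axes only there. By (4), $u^{k+1}$ is a nearest point of $S$ to $\xi^k=\operatorname{Re}Rz^k$. Ties may be broken arbitrarily.

**Lemma 3.2.** If $\pi,\omega_1,\omega_2$ are linearly independent over $\mathbb Q$, then $\|z^k\|$ is nonincreasing and tends to zero. If $z^0\ne0$, then $z^k\ne0$ for all $k$.

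*Proof.* Let $u$ be a nearest point of $S$ to $\xi$. Since $\lambda u\in S$ for $0\le\lambda\le1$, we have $\langle\xi-u,u\rangle\ge0$. Hence

$$\|z^{k+1}\|^2+\|z^{k+1}-Rz^k\|^2\le\|z^k\|^2.$$

So $z^{k+1}-Rz^k\to0$, and every cluster point $z$ satisfies $\operatorname{Re}R^nz\in S$ for all $n\ge1$. By Kronecker's theorem, $S$ contains $(|z_1|,0)$ and $(0,|z_2|)$. Thus $z=0$.

If $\xi\ne0$, one of the points $\lambda(\pm1,\pm1)\in S$ with small $\lambda>0$ is closer to $\xi$ than the origin is. This proves the last assertion. □

The Euclidean norm never increases under the projection. Near the origin, however, a suitable polygonal norm never decreases under it, and this gives the lower bound. Put

$$\delta_N=\max_{j=1,2}\operatorname{dist}\Big(\omega_j,\frac\pi N\mathbb Z\Big).$$

**Lemma 3.3.** In the setting of Lemma 3.2, let $z^0\ne0$. Then $\|z^{k+1}-Rz^k\|\le\|z^k\|^2$ whenever $\|z^k\|\le1/4$. For all sufficiently large integers $N$,

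$$\|z^k\|\ge\frac{(1-2\delta_N)^k}{8N}\qquad\text{for every }k\ge0.\tag{5}$$

*Proof.* Let $\xi\notin S$ with $\|\xi\|\le1/4$, and let $u$ be a nearest point of $S$. By symmetry, assume $\xi_1>0$, $0\le\xi_2<\xi_1^2$ and $u_2\ge0$. Since $(\xi_1,\xi_1^2)\in S$, we have $\|u-\xi\|\le\xi_1^2$, which proves the first assertion.

It follows that $u_1\ge\frac34\xi_1>4\xi_1^4\ge u_2^2$. So the only active constraint at $u$ is $u_2\ge u_1^2$, and $u-\xi=\lambda(-2u_1,1)$ for some $\lambda>0$. Consequently

$$|u_2|-|\xi_2|=\lambda,\qquad|u_1-\xi_1|\le2\|\xi\|\lambda.\tag{6}$$

In general, (6) holds after possibly exchanging the indices.

For $N\ge4$ and $\zeta\in\mathbb C$, define

$$P(\zeta)=\frac1N\sum_{l=0}^{N-1}\big|\operatorname{Re}(e^{i\pi l/N}\zeta)\big|,\qquad W(z)=P(z_1)+P(z_2).$$

The norm $P$ is invariant under rotation by $\pi/N$. Since $\cos^2\le|\cos|\le1$, it satisfies $\frac12|\zeta|\le P(\zeta)\le|\zeta|$. Therefore

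$$\tfrac12\|z\|\le W(z)\le\sqrt2\,\|z\|,\qquad W(Rz)\ge(1-2\delta_N)W(z).\tag{7}$$

For real $a,v$, the function

$$P(a+iv)-\frac{|a|}N=\frac1N\sum_{l=1}^{N-1}\Big|a\cos\frac{\pi l}N-v\sin\frac{\pi l}N\Big|$$

is convex in $a$. It is also even in $a$, as the substitution $l\mapsto N-l$ shows. Hence it is nondecreasing in $|a|$. If $\|z^k\|\le1/(2N)$, then either $z^{k+1}=Rz^k$, or (6) gives

$$W(z^{k+1})-W(Rz^k)\ge\frac\lambda N-2\|z^k\|\lambda\ge0.\tag{8}$$

Let $j$ be the first index with $\|z^j\|\le1/(2N)$. By Lemma 3.2, $j\to\infty$ as $N\to\infty$. For large $N$ we therefore have $\|z^{j-1}\|\le1/4$, and so $\|z^j\|\ge\frac34\|z^{j-1}\|\ge3/(8N)$. For $k\ge j$, (7) and (8) give

$$\|z^k\|\ge\frac1{2\sqrt2}(1-2\delta_N)^{k-j}\frac3{8N},$$

which implies (5). For $k<j$, (5) is immediate. □

**Theorem 3.4 (Arbitrarily slow convergence).** Let $s,t>0$ and $\theta\in[0,1]$, and let $\alpha_k>0$ tend to zero. There is a semi-algebraic problem (1) in $\mathbb R^2$, with $g$ a positive definite quadratic form, $K$ invertible and $st\|K\|^2<1/2$, such that:

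1. the origin is the only critical point of $\Phi$, and $\Phi$ has KL exponent $1/2$ there;
2. every sequence generated by (2) converges to the origin;
3. every such sequence with $(x^0,q^0)\ne0$ satisfies

$$\limsup_{k\to\infty}\frac{\|x^k\|}{\alpha_k}=\infty,\qquad\sum_k\|(x^{k+1},q^{k+1})-(x^k,q^k)\|=\infty.$$

*Proof.* Replacing $\alpha_k$ by $\sup_{j\ge k}\alpha_j$, we may assume that the sequence is nonincreasing. Choose integers $k_N\ge N$ with $\alpha_{k_N}\le N^{-2}$.

For each $N_0$, the set of pairs $(\omega_1,\omega_2)\in(0,\omega_0)^2$ with $\delta_N<1/(4k_N)$ for some $N\ge N_0$ is open and dense. The pairs excluded by Lemma 3.2 lie on countably many lines. By Baire's theorem, some pair satisfies the hypothesis of Lemma 3.2 and has $\delta_N<1/(4k_N)$ for infinitely many $N$. We use this pair in (3).

(1) Since $S$ is star-shaped, every Fréchet normal $\nu$ to $S$ at $u$ satisfies $\langle\nu,u\rangle\ge0$. The same then holds for limiting normals. Hence $\|2u+\nu\|\ge2\|u\|=2\sqrt{\Phi(x)}$, and the assertion follows by the linear change of variables between $u$ and $x$.

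(2) This follows from Lemmas 3.1 and 3.2.

(3) For infinitely many $N$, (5) and Bernoulli's inequality give

$$\|z^{k_N}\|\ge\frac1{16N}\ge\frac N{16}\,\alpha_{k_N}.$$

Moreover, $u_j^{k+1}=u_j^k\cos\omega_j-v_j^k\sin\omega_j+O(\|z^k\|^2)$. Thus $\|z^k\|\le C(\|x^k\|+\|x^{k+1}\|)$ for large $k$, and the first claim follows.

For large $k$ we have $\|z^{k+1}\|\ge\|z^k\|(1-\|z^k\|)$. Since $0\ne z^k\to0$, this forces $\sum_k\|z^k\|=\infty$. As $R-I$ is invertible, $\|z^{k+1}-z^k\|\ge c\|z^k\|$ for large $k$. Finally, $z^k$ is a linear function of $(x^k,x^{k-1},q^k)$, so $(x^k,q^k)$ has infinite length. □

### 3.3. Logarithmic convergence for a smooth, strongly convex objective

Theorem 3.4 uses a nonsmooth function and exceptional angles, and its lower bound holds along a subsequence. The next construction avoids these features. An oscillation excites a damped coordinate whenever it visits a thin cusp. At the next visit it loses energy in proportion to what remains of that excitation, and this is exponentially small.

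Fix $\omega\in[1/2,\omega_0]$ with $\omega/\pi$ irrational. Take $d=5$ and the angles $(\omega,\omega,\omega/2,\omega/2,\omega_0)$. For $\xi\in\mathbb R^4$ and $\eta\in\mathbb R$, put

$$D(\xi)=\xi_1^2+\xi_2^2-\xi_3^2-\xi_4^2,\qquad F(\xi)=\frac{D(\xi)^2}{1+\|\xi\|^2},\qquad\sigma(\eta)=\frac\eta{\sqrt{1+\eta^2}},$$

$$\Gamma(\xi)=\frac{\xi_1^4}{100(1+\xi_1^2)^2}-\frac{\xi_2^2}{1+\xi_1^2},\qquad G(\xi)=\max\{\Gamma(\xi),0\}^3.$$

For a small $\varepsilon>0$, let

$$\psi(\xi,\eta)=\tfrac12\|\xi\|^2+\tfrac18\eta^2-\varepsilon F(\xi)-\varepsilon\sigma(\eta)G(\xi),\qquad h=\psi^*-\tfrac12\|\cdot\|^2.\tag{9}$$

In this subsection $c,C$ denote positive constants that depend only on $\omega$, and $\varepsilon$ is small in terms of $\omega$ only. Primed constants may also depend on $\varepsilon$ and on the starting point.

Where $G>0$ we have

$$|\xi_2|\le\tfrac1{10}\min\{|\xi_1|,\xi_1^2\}.\tag{10}$$

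It follows that $F$ and $\sigma G$ are $C^2$ with bounded Hessians. So $\psi$ is strongly convex, $h$ is semi-algebraic and $C^2$, and

$$\operatorname{prox}_h=\nabla\psi,\qquad\nabla h(0)=0,\qquad\nabla^2h=\operatorname{diag}(0,0,0,0,3)+O(\varepsilon)\ \text{ uniformly}.\tag{11}$$

Write $\dot F=\langle\nabla F(\xi),\xi\rangle$, and similarly for $\Gamma$ and $G$. Where $G>0$, differentiation gives $\dot\Gamma\ge4\Gamma/(1+\xi_1^2)$ and $\|\nabla\Gamma\|^2\le C/(1+\xi_1^2)$. Consequently $\dot G>0$ exactly where $G>0$, and

$$\dot F\ge2F,\qquad\|\nabla F\|^2\le CF,\qquad\|\nabla G\|^2\le C\dot G,\qquad0\le\dot G\le C\min\{1,\|\xi\|^{12}\}.\tag{12}$$

From now on $z^k\in\mathbb C^4$ denotes the first four coordinates of the state in (4), $R$ acts on these coordinates, and $z_5^k$ is the fifth. Put

$$r_k=\|z^k\|,\qquad\xi^k=\operatorname{Re}Rz^k,\qquad\eta^k=\operatorname{Re}(e^{i\omega_0}z_5^k).$$

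We abbreviate $F_k=F(\xi^k)$, $\dot G_k=\dot G(\xi^k)$ and $\sigma_k=\sigma(\eta^k)$. An index $k$ is a *visit* if $G(\xi^k)>0$. By (4),

$$z^{k+1}=Rz^k-\varepsilon\nabla F(\xi^k)-\varepsilon\sigma_k\nabla G(\xi^k),\qquad\|z^{k+1}-Rz^k\|\le C\varepsilon\min\{r_k,r_k^3\}.\tag{13}$$

The fifth coordinate satisfies

$$u_5^{k+1}=\tfrac14\eta^k-p_k,\qquad v_5^{k+1}=\tfrac35u_5^k+\tfrac45v_5^k,\qquad\eta^k=\tfrac45u_5^k-\tfrac35v_5^k,$$

where $p_k=\varepsilon\sigma'(\eta^k)G(\xi^k)\in[0,\varepsilon]$ is positive exactly at visits. The matrix of this linear recursion has the double eigenvalue $1/2$. A unit input produces the values $-4/5$ and $1/5$ of $\eta$ at the next two steps. Hence

$$\eta^k=\tau_k+\sum_{n=1}^kH_np_{k-n},\qquad H_n=\tfrac45(3n-5)2^{-n},\qquad|\tau_k|\le C|z_5^0|(3/4)^k.\tag{14}$$

In particular, $\eta^k$ is bounded. Note that $H_n>0$ for all $n\ge2$.

Finally, for $z\ne0$ set

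$$L(z)=\big|\operatorname{Im}(\bar z_1z_2)\operatorname{Im}(\bar z_3z_4)\big|,\qquad\Theta(z)=\log\frac{\|z\|^4}{16L(z)}\in[0,\infty].$$

We call $z\ne0$ *circular* if $z_2=\pm iz_1$, $z_4=\pm iz_3$ and $|z_1|=|z_3|$. In that case $\Theta(z)=0$, and the first two coordinates of $\operatorname{Re}R^nz$ move on a circle with angular step $\pm\omega$. They cannot lie in the cone $|\xi_2|\le|\xi_1|/10$ at two consecutive times.

**Lemma 3.5.** If $z\ne0$ and $D(\operatorname{Re}R^nz)=0$ for $n=1,\dots,5$, then $z$ is circular. If $z^k\ne0$ and either $\Theta(z^k)\ge1$ or both $k$ and $k+1$ are visits, then

$$\sum_{j=0}^4F_{k+j}\ge c\min\{1,r_k^4\}.$$

*Proof.* We have

$$2D(\operatorname{Re}R^nz)=|z_1|^2+|z_2|^2-|z_3|^2-|z_4|^2+\operatorname{Re}\big[e^{2in\omega}(z_1^2+z_2^2)-e^{in\omega}(z_3^2+z_4^2)\big].$$

The numbers $1,e^{\pm i\omega},e^{\pm2i\omega}$ are distinct. By the Vandermonde determinant, five consecutive zeros force all coefficients to vanish, and this means that $z$ is circular.

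For the second assertion it suffices to show $\sum_{j=0}^4D(\xi^{k+j})^2\ge cr_k^4$ for all small $\varepsilon$. Otherwise there are examples with $\varepsilon\to0$ in which this sum divided by $r_k^4$ tends to zero. Along a subsequence, $z^k/r_k$ tends to a unit vector $z$, and (13) gives $\xi^{k+j}/r_k\to\operatorname{Re}R^{j+1}z$. Thus $z$ is circular. This excludes $\Theta(z^k)\ge1$ and, by (10), it excludes two consecutive visits. □

**Lemma 3.6.** From every starting point, $(z^k,z_5^k)\to0$. If $|z_5^0|\le1$ and $r_0$ is small enough, then $r_k\le2r_0$ for all $k$.

*Proof.* By (12) and (13), for small $\varepsilon$,

$$r_{k+1}^2-r_k^2\le-3\varepsilon F_k-\varepsilon|\sigma_k|\dot G_k+4\varepsilon\max\{-\eta^k,0\}\dot G_k.\tag{15}$$

By (14), $\max\{-\eta^k,0\}\le|\tau_k|+p_{k-1}$, with $p_{-1}=0$. The product $p_{k-1}\dot G_k$ vanishes unless $k-1$ and $k$ are both visits. In that case (12) and Lemma 3.5 give

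$$4\varepsilon p_{k-1}\dot G_k\le C\varepsilon^2\sum_{j=k-1}^{k+3}F_j.\tag{16}$$

Sum (15) over $k<n$, and use (16) for all but the last three indices. For small $\varepsilon$ we obtain

$$r_n^2+\varepsilon\sum_{k<n}\big(F_k+|\sigma_k|\dot G_k\big)\le r_0^2+C(1+|z_5^0|)\max_{k<n}\min\{1,r_k^{12}\}.$$

The bound $r_k\le2r_0$ follows by induction. For any starting point, the series on the left converges. So the positive terms in (15) are summable, and $r_k$ has a limit $r$. Also $z^{k+1}-Rz^k\to0$ by (12).

Suppose that $r>0$, and let $z^{k_i}\to z$. For each $n\ge0$ we have $\xi^{k_i+n}\to\hat\xi^n:=\operatorname{Re}R^{n+1}z$. Since $F_k\to0$, the point $z$ is circular. As $\omega/\pi$ is irrational, there are $n_1<n_2$ with $G(\hat\xi^{n_1})>0$ and $G(\hat\xi^{n_2})>0$.

The point $\hat\xi^{n_2-1}$ lies outside the closed cone $|\xi_2|\le|\xi_1|/10$. Thus $n_2-n_1\ge2$, and $p_{k_i+n_2-1}=0$ for large $i$. Now (14) gives

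$$\liminf_i\eta^{k_i+n_2}\ge H_{n_2-n_1}\liminf_ip_{k_i+n_1}>0.$$

This contradicts $|\sigma_k|\dot G_k\to0$. Hence $z^k\to0$. Then $p_k\to0$, and the stable linear recursion gives $z_5^k\to0$. □

**Lemma 3.7.** There is an open set $U$ of starting points, with Lebesgue density one at the origin, on which the following hold for all large $k$:

$$\Theta(z^k)\le2,\qquad\log L(z^{k+1})\ge\log L(z^k)-C'|\eta^k|\,\mathbf 1_{\{k\text{ is a visit}\}}.\tag{17}$$

*Proof.* Let $\tilde z=Rz^k-\varepsilon\nabla F(\xi^k)$ and $a=D(\xi^k)/(1+\|\xi^k\|^2)$. In passing from $Rz^k$ to $\tilde z$, the real parts of the first two coordinates are multiplied by $1+2\varepsilon a^2-4\varepsilon a$. Those of the last two are multiplied by $1+2\varepsilon a^2+4\varepsilon a$. The imaginary parts do not change, and $R$ preserves $L$. For $\varepsilon\le1/4$ this gives

$$L(\tilde z)=\big((1+2\varepsilon a^2)^2-16\varepsilon^2a^2\big)L(z^k)\ge L(z^k).$$

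By (12) we also have $\|\tilde z\|^2\le r_k^2-3\varepsilon F_k$ and $\|z^{k+1}-\tilde z\|\le Cr_ke_k$, where

$$e_k=r_k^5|\sigma_k|\,\mathbf 1_{\{k\text{ is a visit}\}}\le r_k^5.$$

Fix $A\ge2$. If $\Theta(z^k)\le A+1$ and $r_k$ is small in terms of $A$, then $L(\tilde z)$ is at least a constant times $r_k^4$. Hence, with a constant $C_A$,

$$\log L(z^{k+1})\ge\log L(z^k)-C_Ae_k,\qquad\Theta(z^{k+1})\le\Theta(z^k)-\frac{6\varepsilon F_k}{r_k^2}+C_Ae_k.\tag{18}$$

Let $U_A$ be the open set defined by $\Theta(z^0)<A$, $|z_5^0|<1$ and $0<r_0<\delta_A$, with $\delta_A$ small. By Lemma 3.6, $r_k\le2\delta_A$ for all $k$.

Consider a block of five steps starting with $\Theta(z^k)\le A$. By (18), $\Theta$ increases by at most $1/2$ within the block. If $\Theta(z^k)\ge1$, Lemma 3.5 gives the stronger bound

$$\Theta(z^{k+5})\le\Theta(z^k)-c\varepsilon r_k^2+CC_Ar_k^5\le\Theta(z^k)-\tfrac12c\varepsilon r_k^2.$$

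By induction, $\Theta(z^{5j})\le A$ for all $j$, and (18) always applies.

Since $r_{k+1}\ge r_k(1-Cr_k^2)$ and $0<r_k\to0$, we have $\sum_kr_k^2=\infty$, and hence $\sum_jr_{5j}^2=\infty$. So $\Theta(z^{5j})$ falls below $1$ at some time and stays below $3/2$ afterwards. This proves (17) on $U_A$.

Take $U=\bigcup_AU_A$. The cones $\{\Theta<A\}$ increase to a set of full measure, so $U$ has density one at the origin. □

**Theorem 3.8 (Logarithmic convergence).** Let $s,t>0$ and $\theta\in[0,1]$. Let $\omega\in[1/2,\omega_0]$ with $\omega/\pi$ irrational, and let $\varepsilon>0$ be sufficiently small. The problem in $\mathbb R^5$ given by (3) and (9), rescaled to the steps $s,t$, has the following properties.

1. The function $f$ is semi-algebraic and $C^2$ with Lipschitz gradient, $g$ is a positive definite quadratic form, and $st\|K\|^2<1/2$. The objective $\Phi$ is strongly convex, with condition number less than $3$ and minimizer $0$.
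2. Every sequence generated by (2) converges to the origin.
3. Suppose that $\omega$ has type $\kappa$. For every starting point in the open set $U$ of Lemma 3.7, there is $c'>0$ such that $\|x^k\|\ge c'(\log k)^{-\kappa}$ for all large $k$.
4. If $\omega$ has type $1$, then $\|x^k\|\asymp1/\log k$ for every starting point in $U$.

*Proof.* (1) By Lemma 3.1 and (11),

$$\nabla^2\Phi=\operatorname{diag}(2\gamma_1,\dots,2\gamma_4,5\gamma_5)+O(\varepsilon),\qquad\tfrac12\le\gamma_5\le\gamma_j<1.$$

This gives the assertions on $\Phi$. The others were established in the construction.

(2) This follows from Lemmas 3.1 and 3.6.

(3) Fix a starting point in $U$ and let $k$ be large. From $\Theta(z^k)\le2$ and $|\operatorname{Im}(\bar z_3z_4)|\le\|z\|^2/2$ we get $|\operatorname{Im}(\bar z_1^kz_2^k)|\ge r_k^2/60$. The same holds for $Rz^k$. Therefore

$$|z_2^k|\ge r_k/60,\qquad\|(\xi_1^k,\xi_2^k)\|\ge r_k/60,\qquad\|x^k\|\ge\|(u_1^k,u_2^k)\|\ge r_k/60.\tag{19}$$

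By (13), $|r_{j+1}^{-2}-r_j^{-2}|\le C$ for all $j$. Hence, uniformly for $|n|=O(1/r_k)$ with $k+n\ge0$,

$$r_{k+n}=(1+o(1))\,r_k,\qquad\|z^{k+n}-R^nz^k\|\le C\varepsilon|n|r_k^3.\tag{20}$$

Suppose that $k-n$ and $k$ are successive visits, with $n\le1/r_k$. Put $\zeta=e^{i\omega}z_2^k$. By (10) and (20),

$$|\zeta|\,|\sin n\omega|\le|\operatorname{Re}\zeta|+|\operatorname{Re}(e^{-in\omega}\zeta)|\le Cr_k^2.$$

By (19), $|\sin n\omega|\le Cr_k$. Since $\omega$ has type $\kappa$,

$$n\ge c\,r_k^{-1/\kappa}.\tag{21}$$

This bound also holds when $n>1/r_k$. By (14), at all sufficiently late visits,

$$|\eta^k|\le C'(3/4)^n\le C'\exp(-cr_k^{-1/\kappa}).$$

Set $\ell_k=L(z^k)^{-1/(4\kappa)}$. Then $\ell_k\asymp r_k^{-1/\kappa}\to\infty$, and (17) gives $\ell_{k+1}\le\ell_k+C'e^{-c'\ell_k}$. It follows that $e^{c'\ell_{k+1}}\le e^{c'\ell_k}+C''$, so $\ell_k=O(\log k)$. Thus $r_k\ge c'(\log k)^{-\kappa}$, and (19) proves the claim.

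(4) By Lemma 2.2, for large $k$ there is $0\le n\le C/r_k$ with $|\operatorname{Re}(e^{i(n+1)\omega}z_2^k)|\le10^{-6}r_k^2$. For small $\varepsilon$, (19) and (20) then give

$$|\xi_2^{k+n}|\le2\cdot10^{-6}r_k^2,\qquad|\xi_1^{k+n}|\ge r_k/70.$$

At such an index, $G$ and $\dot G$ are both at least $cr_k^{12}$. Call these indices *deep visits*. Successive deep visits near $k$ are at most $C/r_k$ apart, and $C/r_k=O(\log k)$ by the proof of (3).

By (21), a late visit $k$ has $p_{k-1}=0$. So (14) gives $\eta^k\ge-|\tau_k|$ at every late visit. At a late deep visit, the contribution of the preceding deep visit improves this to

$$\eta^k\ge c'r_k^{12}\,2^{-C/r_k}-|\tau_k|.$$

Substituting in (15), we obtain for large $k$

$$r_{k+1}^2\le r_k^2+C'(3/4)^k-e^{-C'/r_k}\,\mathbf 1_{\{k\text{ is a deep visit}\}}.\tag{22}$$

Since $r_k\ge c'/\log k$, (22) implies $r_j\ge r_k/2$ for $k/2\le j\le k$. This range contains at least $c'k/\log k$ deep visits. Summing (22) over it shows that $(k/\log k)\,e^{-2C'/r_k}$ is bounded, so $r_k=O(1/\log k)$.

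Finally, $p_k=O(r_k^{12})$, and the stable recursion for the fifth coordinate gives $|z_5^k|=O((\log k)^{-12})$. Hence $\|x^k\|=O(1/\log k)$. □

**Remark 3.9.** By Lemma 2.2, assertion 4 applies to $\omega=\pi/\sqrt{26}$, and assertion 3 applies to $\omega=\omega_0$. In the latter case, if $s,t,\theta,\varepsilon$ are rational, all the data are defined by polynomials with algebraic coefficients. So transcendental data are not needed for polynomial rates to fail.

**Remark 3.10.** The merit function of [4] is

$$\mathcal L(x,y,q,\hat x)=f(x)+g(y)+\langle Kx-y,q\rangle+s\|y-K\hat x\|^2+s\|K\|^2\|x-\hat x\|^2.$$

It is a Lagrangian for the full-rank constraint $y=Kx$. In Theorem 3.8, its restriction to that constraint is strongly convex in $(x,\hat x)$. Its Hessian at the origin is therefore nonsingular, and its KL exponent is $1/2$. For $\theta=0$, [4, Theorem 3.9] would thus give linear convergence on this problem.

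## 4. Nonexistence of definable merit functions

One might try to replace $\mathcal L$ by a function that uses more iterates, decreases only over several steps, or involves exponentials and logarithms. The next theorem excludes all of these at once. Write $w^k=(x^k,y^k,q^k)$.

**Theorem 4.1.** Consider the problem of Theorem 3.8. Let $p\ge0$ and $M\ge1$ be integers, and let $V$ be a real-valued function definable in some o-minimal structure on the real field. Put $V_k=V(w^k,\dots,w^{k+p})$. Then there are nonzero starting points, arbitrarily close to the origin, for which $V_{M+1}\ge V_1$.

*Proof.* Let $T$ be the semi-algebraic map (4) on the full state $Z=(z,z_5)$. The proof of Lemma 3.1 shows that $w^{k+1}$ is a semi-algebraic function of $Z^k$. Thus $V_{k+1}=\widetilde V(Z^k)$ for a definable function $\widetilde V$. Suppose that $\widetilde V(T^MZ)<\widetilde V(Z)$ for all small $Z\ne0$.

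Consider the circles

$$Z_r(\phi)=r\,(e^{2i\phi},\,ie^{2i\phi},\,e^{i\phi},\,ie^{i\phi},\,0).$$

The form $D$ vanishes on their real parts. By (10) and (13),

$$TZ_r(\phi)=Z_r(\phi+\omega/2)\qquad\text{whenever }|\sin(2\phi+\omega)|\ge r/10.\tag{23}$$

Put $\beta=M\omega/2$ and $v_r=\widetilde V\circ Z_r$, and let $|\cdot|$ denote normalized measure on the circle. By (23), for small $r$,

$$v_r(\phi+\beta)<v_r(\phi)\qquad\text{outside a set }E_r\text{ with }|E_r|=O(r).\tag{24}$$

Let $B$ be a level set of $v_r$, and let $J\ge1$. Outside a set of angles $\phi$ of measure at most $J|E_r|$, at most one of the points $\phi+j\beta$, $0\le j<J$, lies in $B$. Integration gives $J|B|\le1+J^2|E_r|$. Hence the measures of all level sets tend to zero uniformly as $r\to0$.

Let $m_r$ be a median of $v_r$, and let $A_r=\{v_r<m_r\}$. Then $|A_r|\to1/2$, and (24) gives $(A_r\setminus E_r)+\beta\subset A_r$.

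The sublevel sets of the functions $v_r$ form a definable family of subsets of the circle. By uniform finiteness, each $A_r$ is a union of a bounded number of arcs and points. Along a sequence $r\to0$ their endpoints converge, so $A_r$ converges in measure to a set $A$. This set has measure $1/2$ and satisfies $A+\beta=A$ up to a null set. Since $\beta/\pi$ is irrational, this contradicts ergodicity. □

**Remark 4.2.** The same circles show that smooth problems have no uniform rate either. Take $r=1/N$ and $2\phi=\pi/(2N)$. If $\operatorname{dist}(\omega,\frac\pi N\mathbb Z)<\pi/(4Nk)$, then (23) applies for $k$ steps, and $\|x^k\|\ge1/N$. Given positive $\alpha_k\to0$, the Baire argument of Theorem 3.4 therefore gives an angle $\omega$ in Theorem 3.8 for which

$$\sup_{\|(x^0,q^0)\|\le1}\|x^k\|\quad\text{is not }O(\alpha_k).$$

## 5. Conclusions

The finite length property and the rates stated in [4] cannot be recovered by replacing precompactness with global convergence, by assuming KL exponent $1/2$, or by adding extrapolation with $\theta\in[0,1]$. In the plane, no rate holds for the class of semi-algebraic problems on which PDHG converges globally. With a smooth, strongly convex objective, the rate can be exactly $1/\log k$, and no definable merit function of finite memory need decrease strictly.

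Our problems are tuned to the given parameters, so that the linear part of the iteration contains an exact rotation. We do not claim that they remain slow, or convergent, when the step sizes are changed. We also leave open whether global convergence without a polynomial rate can occur when $f$ and $g$ are polynomials.
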